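# A Short Proof of Nearest Neighbor Output Prediction for Fading Memory Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kulkarni and Posner proved that a data-dependent nearest neighbor rule asymptotically predicts the output of any continuous fading memory system along any bounded input. This note gives a shorter, self-contained proof for the same predictor and both noise classes. The latest input string is overwritten by one of its neighbors. The modified inputs converge to the true input, and one triangle inequality then bounds the bias. No finite-dimensional reduction of the system or uniform continuity argument is needed. The proof also shows that the system need only be continuous at the input actually applied.**

***Index Terms*—Continuity, fading memory, nearest neighbor, nonlinear systems, nonparametric prediction.**

## I. Introduction

We give a short proof of the main theorem of Kulkarni and Posner [4, Theorem 1]. In that theorem an unknown discrete-time system is driven by an arbitrary bounded input and observed in noise. The predictor finds earlier times at which the recent inputs resembled the present ones, and averages the outputs measured at those times. Its error is asymptotically within the noise level for bounded noise, and tends to zero in mean square for i.i.d. noise of zero mean and finite variance.

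An earlier version of that work is [3]. The data-dependent choice of parameters comes from the regression setting of [5], and related control algorithms appear in [6]. The simplest previous proof known to us is the one in [4], and our comparisons refer to it.

The main task is to show that times with similar recent inputs have similar outputs. Both input strings vary with time, so this seems to require uniform continuity. In [4, Section V-A], the strings are moved to a fixed reference time, the system is reduced to a function on a finite-dimensional cube, and compactness makes that function uniformly continuous. Compactness plays a similar role in the approximation theory of fading memory systems, where a system is treated as a continuous functional on a compact space of input histories [1], [2].

We instead leave the input where it is and overwrite its latest string with a neighboring one. This gives a sequence of inputs converging in the supremum norm to *one fixed point*, the true input, so the definition of continuity applies directly. The resulting two-term estimate has a precedent in [4, eq. (5)], where it is used under Hölder continuity and exponentially fading memory to obtain time-average rates. Our observation is that it needs no modulus of continuity, and can therefore replace the whole reduction in the proof of the main theorem. The other two steps, a pigeonhole count and a variance computation, follow the ideas of [4] and are proved here in full.

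Section II gives the assumptions, and Section III the predictor and the theorem. Section IV proves the theorem, and Section V compares the two proofs.

## II. Formulation and Preliminaries

We use the setting of [4]. For a real sequence $v=(v_0,v_1,\dots)$ and $0\le m\le n$, write $P_nv=v_n$ and $P_{[m,n]}v=(v_m,\dots,v_n)$. For $r<\infty$, let $\mathcal B_r\ell_\infty$ be the set of sequences with $\|v\|_\infty=\sup_i|v_i|\le r$.

A system $H$ maps real sequences to real sequences. A fixed input $u\in\mathcal B_r\ell_\infty$ and a noise sequence $e$ give the output and the measurements
$$y=H(u),\qquad z=y+e.$$
At time $n$, the output $y_n$ is to be estimated from $u_0,\dots,u_n$ and $z_0,\dots,z_{n-1}$. The assumptions of [4] are the following.

**A1)** (Continuity.) If $w,v^{(1)},v^{(2)},\dots\in\mathcal B_r\ell_\infty$ and $\|v^{(n)}-w\|_\infty\to0$, then $\|H(v^{(n)})-H(w)\|_\infty\to0$.

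**A2)** (Fading memory.) For every $\epsilon>0$ there are integers $T(\epsilon),L(\epsilon)\ge1$ such that
$$|P_nH(v)-P_mH(w)|\le\epsilon$$
whenever $n,m\ge T(\epsilon)$ and $v,w\in\mathcal B_r\ell_\infty$ satisfy $P_{[n-L(\epsilon)+1,n]}v=P_{[m-L(\epsilon)+1,m]}w$.

We say that $H$ is *continuous at $u$* if A1) holds for the single point $w=u$.

## III. Predictor and Main Result

The predictor is that of [4]. Let $U_j(L)=P_{[j-L+1,j]}u$ be the input string of length $L$ ending at time $j$. Given positive integers $k,L,T$ with $k+L+T\le n$, rank the candidate times $T+L\le j<n$ by increasing distance $\|U_j(L)-U_n(L)\|_\infty$. Let $d_n(k,L,T)$ be the $k$th smallest distance. For $n\ge3$, put
$$J_n=\min_{k+L+T\le n}\left\{\frac1k+\frac1L+\frac1T+d_n(k,L,T)\right\}.$$

Let $(k_n,L_n,T_n)$ attain this minimum, and write $d_n=d_n(k_n,L_n,T_n)$. Let $S_n$ be the set of the first $k_n$ candidates in the ranking for $(L_n,T_n)$. All ties may be broken by any rule that depends only on $u_0,\dots,u_n$. The prediction is
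$$\hat y_n=\frac1{k_n}\sum_{m\in S_n}z_m. \tag{1}$$

*Lemma 1 (cf. [4, Lemma 1]):* If $u$ is bounded, then $J_n\to0$. Consequently $k_n,L_n,T_n\to\infty$ and $d_n\to0$.

*Proof:* Fix an integer $q\ge1$, and label each time $n\ge2q$ by $(\lfloor qu_{n-q+1}\rfloor,\dots,\lfloor qu_n\rfloor)$. Since $u$ is bounded, there are finitely many labels, so only finitely many times are among the first $q$ occurrences of their label. Every other $n\ge 2q$ shares its label with at least $q$ times in $[2q,n)$. For such $n$ we have $n\ge3q$ and $d_n(q,q,q)<1/q$, and hence $J_n<4/q$. ■

*Theorem 1:* Let $u\in\mathcal B_r\ell_\infty$. Suppose that $H$ satisfies A2) and is continuous at $u$, as it is under A1). Then the predictor (1) has the following properties.

1) If $\|e\|_\infty\le\delta$, then
$$\limsup_{n\to\infty}|y_n-\hat y_n|\le\delta.$$

2) If $e_0,e_1,\dots$ are i.i.d. with mean zero and variance $\sigma^2<\infty$, then
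$$\lim_{n\to\infty}E(y_n-\hat y_n)^2=0.$$

*Notes:*

- Under A1), this is exactly [4, Theorem 1].
- Continuity at $u$ is strictly weaker than A1). Consider a relay followed by a stable filter, $P_nH(v)=\sum_{i=0}^n h_i\operatorname{sgn}(v_{n-i})$ with $0\ne h\in\ell_1$. It satisfies A2), since matching strings of length $L$ give outputs within $2\sum_{i\ge L}|h_i|$. It violates A1) at the zero input. However, it is constant near any $u$ with $\inf_n|u_n|>0$, so Theorem 1 covers all such bounded inputs.
- In [4], the search range is written both as starting at $T+L$ and as starting at $T$ (for strings with nonnegative indices). Our argument covers both readings. It uses only that every time in $[T+L,n)$ is a candidate and that every candidate is at least $T$.

## IV. Proof of the Theorem

*Proof:* Choose $m_n\in S_n$ to maximize $|y_n-y_m|$ over $m\in S_n$, and call the maximum $b_n$. Let $v^{(n)}$ be $u$ with the string $U_n(L_n)$ overwritten by $U_{m_n}(L_n)$:
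$$v^{(n)}_t=\begin{cases}u_{t-n+m_n},& n-L_n<t\le n,\\ u_t,&\text{otherwise.}\end{cases}$$
This definition is valid even when the two strings overlap. We have $v^{(n)}\in\mathcal B_r\ell_\infty$ and
$$b_n\le\|H(u)-H(v^{(n)})\|_\infty+|P_nH(v^{(n)})-P_{m_n}H(u)|. \tag{2}$$

The first term tends to zero by continuity at $u$, because $\|v^{(n)}-u\|_\infty\le d_n\to0$. The second tends to zero by A2), because the length-$L_n$ string of $v^{(n)}$ ending at $n$ equals that of $u$ ending at $m_n$, while $L_n\to\infty$ and $n>m_n\ge T_n\to\infty$. Thus $b_n\to0$.

Now write
$$\hat y_n-y_n=\frac1{k_n}\sum_{m\in S_n}(y_m-y_n)+\frac1{k_n}\sum_{m\in S_n}e_m .$$
The first average is at most $b_n$ in absolute value. In case 1), this gives $|y_n-\hat y_n|\le b_n+\delta$. In case 2), the set $S_n$ and the first average are nonrandom, and the second average has mean zero and variance $\sigma^2/k_n$. Hence
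$$E(y_n-\hat y_n)^2\le b_n^2+\sigma^2/k_n\to0. \qquad\blacksquare$$

## V. Summary and Remarks

Each hypothesis enters the proof once. Boundedness of the input gives finitely many labels, continuity controls the first term of (2), and fading memory controls the second.

The saving over [4, Section V-A] lies in the bias estimate. That proof fixes a reference time, defines a function $H^{u,T,L}$ on $[-r,r]^L$, and invokes the Heine–Cantor theorem. It then builds $k_n+1$ auxiliary inputs at each time and bounds three terms, applying A2) to reach the reference time and again to return from it. Here all of this is replaced by one auxiliary input at each time and inequality (2).

The reason this works is that A1) measures outputs in the supremum norm, so it already controls all output times at once. The earlier proof applies A1) only at the reference time, and must then recover uniformity by compactness.

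The same argument gives two further extensions. In part 2), the noise need only be uncorrelated, with mean zero and variances at most $\sigma^2$, since its average over $S_n$ then has variance at most $\sigma^2/k_n$. Also, the interval $[-r,r]$ may be replaced by any totally bounded metric space, compact or not, with the supremum distance on strings and sequences. In Lemma 1, one labels each input value by its cell in a finite partition into sets of diameter less than $1/q$. Section IV is unchanged.
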